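\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\alph*)}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand\R{\mathbb R}
\newcommand\B{\mathbb B}
\newcommand\U{\mathsf U}
\newcommand\PosSLP{\mathsf{PosSLP}}
\newcommand\coNP{\mathsf{coNP}}
\newcommand\norm[1]{\Vert#1\Vert}
\newcommand\ip[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{On the complexity of directional local minimality in nonlinear and nonsmooth optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
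\maketitle

\begin{abstract}
This paper determines how hard it is to decide local minimality in a direction where first- and second-order conditions are inconclusive. For polynomial programs with linearly independent constraints and a positive semidefinite reduced Hessian of corank $k$, the question is complete for the class of problems decidable by polynomially many arithmetic operations after $k-1$ universal real quantifiers. The same holds for conventional and for strict local minimality. For $k=1$, polynomially many Newton steps give a necessary and sufficient test, without strict complementarity and at any order of degeneracy, and the problem is equivalent to $\PosSLP$. For $k=2$, it is $\coNP$-hard, even for unconstrained quartic polynomials. Examples show that a single direction becomes $\coNP$-hard if either regularity assumption is dropped.
\end{abstract}

\noindent\textbf{MSC:} 49J52, 68Q17, 90C46, 90C60

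\section{Introduction}\label{sec:intro}

Optimality conditions serve to decide whether a feasible point is a local minimizer. Those of first and second order leave the question open when the relevant quadratic form is semidefinite but singular. This paper studies the question that remains.

The directional approach, which goes back to \cite{Gfrerer2013} and has been developed to second order in \cite{BGYZZ2023,OYZ2025}, treats each critical direction separately. Building on the notion of directional local minimality from \cite{OYZ2025}, Baake and Mehlitz \cite{BM2026} observe that a point is a local minimizer exactly if it is one in every direction. They give primal and dual tests for a single direction, all of which are silent if the first and second subderivatives vanish there. One may hope that such directions can still be settled efficiently if there are few of them.

Known results do not address this hope. Testing local minimality is $\coNP$-hard for quartic polynomials \cite{MK1987} and takes polynomial time for cubic ones \cite{AZ2022}. However, the hard instances in \cite{MK1987} have a vanishing Hessian, so all directions are in doubt. At the other extreme, a Hessian with one-dimensional kernel admits higher-order derivative tests \cite{Cushing1975}. These proceed order by order, and the decisive order can be exponential in the dimension, see Example~\ref{ex:order}. For the related problem of rigidity with one first-order flex, it is noted in \cite[Section~2.2.3]{GHT2025} that testing order by order yields no efficient decision procedure.

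We attach to a direction of a polynomial program an integer $k$, its corank, see Definition~\ref{def:regular}. In the unconstrained case, it is the dimension of the kernel of the Hessian. Our main result, Theorem~\ref{thm:main}, states that directional local minimality at corank $k$ is complete for the class $\U_{k-1}$ of problems that can be decided by polynomially many exact arithmetic operations after universal quantification over $k-1$ real numbers. Thus, the problem is exactly as hard as an arbitrary search over a sphere of dimension $k-1$. For $k=1$, no search is needed, and one run of a Newton method settles the direction. For $k=2$, the problem is $\coNP$-hard. To our knowledge, neither a polynomial bound for corank one nor a hardness result for bounded corank was available. The polynomial bound counts arithmetic operations. A polynomial bound on bit operations exists if and only if $\PosSLP\in\mathsf P$.

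Several ingredients are borrowed. The elimination of nondegenerate variables is a constrained Lyapunov--Schmidt reduction. Combining Newton's method with separation bounds goes back to \cite{Tiwari1992}, see also \cite{ABKM2009}. Infinitesimals are replaced by doubly exponentially small numbers in \cite{BC2009}, and the variable fixing in Lemma~\ref{lem:qp} follows \cite{GS1990,Tardos1986}. On the side of hardness, we use compositions of Zolotarev functions, see \cite{NF2016}, and the classical encoding of circuits by quartic sums of squares, see \cite{BCSS1998}. That real roots of univariate circuits encode $\mathsf{NP}$-hard problems is shown in \cite{PS2007}, following \cite{Plaisted1984}.

Section~\ref{sec:notation} fixes the notation and the model of computation. Section~\ref{sec:test} derives the necessary and sufficient test. Section~\ref{sec:complete} proves the matching hardness result and discusses the assumptions. Section~\ref{sec:conclusions} lists some open questions.

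\section{Notation and preliminaries}\label{sec:notation}

\subsection{Fundamental notation}

We write $\norm\cdot$ for the Euclidean norm and the induced operator norms, $\norm\cdot_\infty$ for the maximum norm, $\B_\varepsilon(x)$ for closed balls, and $e_1$ for the first unit vector. Index sets used as subscripts select subvectors and submatrices. The indicator function of $\Omega$ is $\iota_\Omega$.

Let $\varphi\colon\R^n\to\R\cup\{\infty\}$ be finite at $\bar x$, and let $u\in\R^n$. As in \cite{BM2026,OYZ2025}, $\bar x$ is a \emph{local minimizer of $\varphi$ in direction $u$} if there are $\varepsilon,\rho>0$ such that $\varphi(\bar x+w)\geq\varphi(\bar x)$ holds whenever
\[
0<\norm w\leq\varepsilon,\qquad \bigl\Vert\norm wu-\norm uw\bigr\Vert\leq\rho\norm u\norm w.
\]
It is a \emph{strict} one if $\varphi(\bar x+w)>\varphi(\bar x)$ holds for these $w$. The choice $u=0$ gives the conventional notions. For $u\neq0$, the property fails exactly if $\varphi(\bar x+t_ju_j)<\varphi(\bar x)$ holds for some sequences $t_j\downarrow0$ and $u_j\to u$, with ``$\leq$'' in the strict case. The first and second subderivatives are
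\[
\mathrm d\varphi(\bar x)(u):=\liminf_{t\downarrow0,\,u'\to u}\frac{\varphi(\bar x+tu')-\varphi(\bar x)}{t},\qquad
\mathrm d^2\varphi(\bar x;0)(u):=\liminf_{t\downarrow0,\,u'\to u}\frac{\varphi(\bar x+tu')-\varphi(\bar x)}{t^2/2}.
\]

\subsection{Tools from real complexity theory}

Polynomial bounds refer to the bit length of the input. Reductions are polynomial-time many-one reductions on a Turing machine.

\paragraph{Arithmetic algorithms and circuits}
An \emph{arithmetic algorithm} is a Blum--Shub--Smale machine over $\R$ whose only constants are $0$ and $1$. Each addition, subtraction, multiplication, division, and comparison is exact and costs one step.

\begin{definition}\label{def:class}
Let $r\geq0$ be an integer. A language $\mathcal L\subset\{0,1\}^*$ belongs to $\U_r$ if some arithmetic algorithm, running in polynomially many steps, satisfies
\[
\omega\in\mathcal L\quad\Longleftrightarrow\quad\text{the algorithm accepts }(\omega,s)\text{ for all }s\in\R^r.
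\]
\end{definition}

A \emph{circuit} is a list of gates, each of which adds, subtracts, or multiplies two operands chosen among the inputs, the constant $1$, and earlier gates. The problem $\PosSLP$ asks whether a circuit without inputs computes a positive integer. We use two standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} We have $\U_0=\mathsf P^{\PosSLP}$, see \cite[Proposition~1.1]{ABKM2009}.
\item\label{F2} Fix an algorithm as in Definition~\ref{def:class}. From $\omega$, one can compute in polynomial time a circuit, with additional gates evaluating $\sgn\colon\R\to\{-1,0,1\}$, that maps $s$ to $1$ if $(\omega,s)$ is accepted and to $-1$ otherwise, see \cite[Chapter~18]{BCSS1998} and \cite{Koiran2000}. Divisions are removed by storing numerators and denominators separately.
\end{enumerate}

\paragraph{Separated scales}
An \emph{existential formula} has the form $\exists x\,\mathcal F(a,x)$, where $\mathcal F$ is a Boolean combination of polynomial equations and inequalities with rational coefficients. Their degree is bounded by a fixed constant. Polynomials given by circuits may be used as well, since each gate can be replaced by a quantified variable and an equation of degree at most two. We call $a\in\R^3$ \emph{$D$-separated} if
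\[
0<a_1\leq2^{-D},\qquad0<a_2\leq a_1^D,\qquad0<a_3\leq a_2^D.
\]

\begin{lemma}\label{lem:scales}
Given an existential formula with free variables $a\in\R^3$, one can compute in polynomial time a power of two $D$ such that the formula has the same truth value at all $D$-separated points.
\end{lemma}
\begin{proof}
Clear denominators. Let the formula have $N$ quantified variables, degrees at most $d'\geq2$, and coefficients of at most $\tau$ bits. By \cite[Theorem~14.16]{BPR2006}, it is equivalent to a Boolean combination of sign conditions on integer polynomials in $a$ of degree $(d')^{O(N)}$ whose coefficients have $\tau(d')^{O(N)}$ bits. Hence, we can compute an integer $\Delta$ of polynomial bit length such that each of these polynomials has degree at most $\Delta$ and coefficients whose moduli sum to at most $2^\Delta$. Let $D>2\Delta$ be a power of two.

In a nonzero polynomial of this family, select the monomial with the least exponent of $a_3$, breaking ties by the least exponent of $a_2$ and then of $a_1$. At a $D$-separated point, the ratio of any other monomial to the selected one is at most
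\[
\max\{a_3a_2^{-\Delta}a_1^{-\Delta},\,a_2a_1^{-\Delta},\,a_1\}=a_1<2^{-\Delta}.
\]
Thus, the polynomial has the sign of the selected coefficient at all such points.
\end{proof}

The number $D$ may always be enlarged. The $D$-separated point $(2^{-D},2^{-D^2},2^{-D^3})$ is obtained from $1/2$ by $3\log_2D$ squarings, which is a polynomial number.

\paragraph{Quadratic programs}
The next lemma will allow us to dispense with strict complementarity.

\begin{lemma}\label{lem:qp}
Let $\Gamma\geq2$ be an integer, let $M\in\R^{n\times n}$ be symmetric with eigenvalues in $[\Gamma^{-1},\Gamma]$, and let $q\in\R^n$ and $B\subset\{1,\dots,n\}$. An arithmetic algorithm finds the exact minimizer of $\frac12\ip{My}y+\ip qy$ subject to $y_B\geq0$ in a number of steps polynomial in $n$ and $\log\Gamma$.
\end{lemma}
\begin{proof}
Eliminating a free variable replaces $M$ by a Schur complement, and fixing a variable at zero replaces $M$ by a principal submatrix. Both operations preserve the eigenvalue bounds. It therefore suffices to treat $B=\{1,\dots,n\}$ and to find one variable that can be fixed at zero or declared free.

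If $q=0$, the minimizer is $0$. Otherwise, scale $q$ so that $\norm q_\infty=1$. The minimizer $y$ and $z:=My+q$ are nonnegative and complementary, and $\norm y\leq\Gamma\sqrt n$. Due to $q=z-My$, some component of $(y,z)$ is at least $\theta:=1/(1+n\Gamma)$.

Let a symmetric matrix $\tilde M$ and a vector $\tilde q$ be within distance $\varepsilon\leq1/(2\Gamma)$ of $M$ and $q$, and let $\tilde y$ be the associated minimizer. Adding the two variational inequalities gives $\norm{\tilde y-y}\leq2\Gamma\varepsilon(\norm y+1)$. By bisection, we round the data to $O(\log(n\Gamma))$ binary digits such that $(\tilde y,M\tilde y+q)$ is within $\theta/3$ of $(y,z)$ in each component. Convex quadratic programs with rational data can be solved exactly in polynomial time \cite{KTK1980}, so $\tilde y$ is available. The largest component of $(\tilde y,M\tilde y+q)$ is at least $2\theta/3$ and thus identifies a positive component of $(y,z)$. If this is $z_i$, we fix $y_i=0$. If it is $y_i$, we drop its sign constraint.
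\end{proof}

\section{Undecided directions and a complete optimality test}\label{sec:test}

Fix an integer $d\geq4$. We study
\[
\varphi:=f+\iota_\Omega,\qquad
\Omega:=\{x\in\R^n\mid c_i(x)=0\ (i\in E),\ c_i(x)\leq0\ (i\in I)\},
\]
where $f$ and all $c_i$ are polynomials of degree at most $d$ with rational coefficients. An \emph{instance} consists of these data, a rational point $\bar x\in\Omega$, and a rational direction $u$, possibly zero. After a translation, we have $\bar x=0$ and $f(0)=0$. We require $\ip{\nabla c_i(0)}u=0$ for $i\in E$ and $\ip{\nabla c_i(0)}u\leq0$ for active $i\in I$. In any other direction, $0$ is trivially a strict local minimizer.

\subsection{The corank of a direction}

The constraints that are active in direction $u$ are indexed by
\[
A:=E\cup\{i\in I\mid c_i(0)=0,\ \ip{\nabla c_i(0)}u=0\}.
\]
A \emph{multiplier} is a vector $\lambda\in\R^A$ with $\lambda_{A\setminus E}\geq0$ and $\nabla f(0)+\sum_{i\in A}\lambda_i\nabla c_i(0)=0$. Given a multiplier, we set $H:=\nabla^2f(0)+\sum_{i\in A}\lambda_i\nabla^2c_i(0)$.

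\begin{definition}\label{def:regular}
\begin{enumerate}
\item An instance is \emph{nondegenerate} if the gradients $\nabla c_i(0)$, $i\in A$, are linearly independent.
\item A nondegenerate instance is \emph{undecided} if there are a multiplier $\lambda$ and a vector $\mu\in\R^A$ such that
\[
Hu+\sum_{i\in A}\mu_i\nabla c_i(0)=0,\qquad \mu_i\geq0\ \text{ for all }i\in A\setminus E\text{ with }\lambda_i=0.
\]
In this case, we set
\[
A_+:=E\cup\{i\in A\mid(\lambda_i,\mu_i)\neq0\},\qquad
L:=\{w\in\R^n\mid\ip{\nabla c_i(0)}w=0\ (i\in A_+)\}.
\]
\item An undecided instance is \emph{regular of corank $k$} if $H$ is positive semidefinite on $L$ and the subspace $\{w\in L\mid\ip{Hw}w=0\}$ has dimension $k$.
\end{enumerate}
\end{definition}

The first property is the directional nondegeneracy used in \cite{BGYZZ2023}. It makes $\lambda$ and $\mu$ unique, so all three properties can be checked in polynomial time by linear algebra. The subspace in~(c) contains $u$. Corank zero thus forces $u=0$ and amounts to the strong second-order sufficient condition of \cite{Robinson1980}.

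For a nondegenerate instance, we use the constraints as coordinates. Those outside $A$ hold on small directional neighborhoods and are deleted. We relabel the others such that $A\subset\{1,\dots,n\}$, with $1\notin A$ if $u\neq0$. Put $\Xi_i:=-c_i$ for $i\in A$. For $i\notin A$, choose rational linear functions $\Xi_i$ such that $\Xi'(0)$ is invertible and $v:=\Xi'(0)u$ equals $e_1$ if $u\neq0$. Let $X$ be the local inverse of $\Xi$ at $0$, and define
\[
\Phi:=f\circ X,\qquad Q:=\nabla^2\Phi(0),\qquad
K:=\{\zeta\in\R^n\mid\zeta_E=0,\ \zeta_{A\setminus E}\geq0\}.
\]
For $\rho>0$, let
\[
V_\rho:=
\begin{cases}
\{\zeta\mid0<\norm\zeta_\infty\leq\rho\}&u=0,\\
\{\zeta\mid0<\zeta_1\leq\rho,\ |\zeta_i|\leq\rho\zeta_1\ (i\neq1)\}&u\neq0.
\end{cases}
\]
The sequential description of directional minimality is preserved by the local diffeomorphism $\Xi$. Hence, $0$ is a local minimizer of $\varphi$ in direction $u$ if and only if $\Phi\geq0$ on $K\cap V_\rho$ for some $\rho>0$. It is a strict one if and only if $\Phi>0$ on such a set.

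We extend vectors in $\R^A$ by zeros. By the chain rule, a multiplier exists exactly if $\ip{\nabla\Phi(0)}\zeta\geq0$ holds for all $\zeta\in K$, and then
\begin{equation}\label{eq:coordinates}
\lambda=\nabla\Phi(0),\qquad H=\Xi'(0)^\top Q\,\Xi'(0).
\end{equation}
The equation for $\mu$ becomes $\mu=Qv$.

\begin{lemma}\label{lem:screen}
Consider a nondegenerate instance.
\begin{enumerate}
\item If $\ip{\nabla f(0)}u>0$, or if a multiplier exists and $\ip{Hu}u>0$, then $0$ is a strict local minimizer of $\varphi$ in direction $u$.
\item If neither condition holds and $0$ is a local minimizer of $\varphi$ in direction $u$, then the instance is undecided.
\end{enumerate}
\end{lemma}
\begin{proof}
The first case of~(a) is obvious. The second one follows from
\begin{equation}\label{eq:lower}
\Phi(\zeta)\geq\tfrac12\ip{Q\zeta}\zeta+o(\norm\zeta^2)\qquad(\zeta\in K),
\end{equation}
which is a consequence of $\ip\lambda\zeta\geq0$.

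For~(b), pick $\zeta\in K$. For all small $\varepsilon>0$, the function $\Phi$ is nonnegative on an initial segment of the ray spanned by $v+\varepsilon\zeta$. Hence, $\ip{\nabla\Phi(0)}{v+\varepsilon\zeta}\geq0$. As $\ip{\nabla\Phi(0)}v\leq0$, we obtain $\ip{\nabla\Phi(0)}\zeta\geq0$, so a multiplier exists. If, additionally, $\ip\lambda\zeta=0$, the same rays yield $\ip{Q(v+\varepsilon\zeta)}{v+\varepsilon\zeta}\geq0$. Using $\ip{Qv}v\leq0$ and letting $\varepsilon\downarrow0$, we find $\ip{Qv}\zeta\geq0$. Thus, $\mu:=Qv$ vanishes outside $A$ and has the required signs.
\end{proof}

Consequently, nondegenerate instances that are not undecided are settled in polynomial time.

\begin{remark}\label{rem:scope}
\begin{enumerate}
\item For an undecided instance with $u\neq0$, we have $\Phi(te_1)=O(t^3)$. Together with \eqref{eq:lower}, this gives $\mathrm d\varphi(0)(u)=\mathrm d^2\varphi(0;0)(u)=0$. Thus, the necessary conditions of \cite{BM2026} hold in direction $u$, and the sufficient ones fail.
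\item If $A_+=A$, then semidefiniteness of $H$ on $L$ is necessary for local minimality in direction $u$, by the ray argument above. In particular, it is no restriction for unconstrained or equality-constrained problems.
\item The setting covers nonsmooth functions $f+\sum_l\max_if_{li}$ with polynomial data, such as $\ell_1$-penalties. One minimizes $f(x)+\sum_l\alpha_l$ subject to $f_{li}(x)\leq\alpha_l$ and replaces $u$ by $(u,\nu)$, where $\nu_l$ is the directional derivative of $\max_if_{li}$ in direction $u$. This preserves (strict) directional local minimality in both directions of the reformulation.
\end{enumerate}
\end{remark}

\subsection{Reduction to $k$ coordinates}

For the rest of Section~\ref{sec:test}, the instance is regular of corank $k\geq1$. By \eqref{eq:coordinates}, the principal submatrix of $Q$ on the complement of $A_+$ is positive semidefinite with a kernel of dimension $k$. We can thus partition this complement, in polynomial time, into sets $J$ and $F$ such that $|J|=k$ and $Q_{FF}$ is positive definite. If $u\neq0$, then $Q_{11}=0$ yields $1\in J$. The definition of $A_+$ gives
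\begin{equation}\label{eq:flat}
\nabla_F\Phi(0)=0,\qquad(Qv)_F=0.
\end{equation}

\begin{lemma}\label{lem:constants}
One can compute in polynomial time an integer $\Gamma\geq2$ such that the following assertions hold with $\kappa:=\Gamma^{-3}$.
\begin{enumerate}
\item The map $\Xi$ is injective on $\B_{\Gamma\kappa}(0)$, and $X$ maps $\B_\kappa(0)$ into $\B_{\Gamma\kappa}(0)$.
\item We have $\norm{\Xi''}\leq\Gamma$ on $\B_1(0)$. On $\B_\kappa(0)$, the norms of $X'$ and of the first three derivatives of $\Phi$ are at most $\Gamma$.
\item On $\B_\kappa(0)$, the eigenvalues of $\nabla^2_{FF}\Phi$ lie in $[\Gamma^{-1},\Gamma]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrices $\Xi'(0)$ and $Q_{FF}$, and hence their inverses, are rational of polynomial bit length. The derivatives of $f$ and $\Xi$ on $\B_1(0)$ have bounds of polynomial bit length, which can be read off the coefficients. The chain rule expresses the derivatives of $X$ and $\Phi$ in~(b) through these derivatives and $\Xi'(x)^{-1}$, by formulas of bounded degree. Choose $\Gamma$ to bound $\Xi''$ on $\B_1(0)$, and to bound these expressions at all $x\in\B_1(0)$ with $\norm{\Xi'(x)^{-1}}\leq2\norm{\Xi'(0)^{-1}}$. We also require $\Gamma\geq2\norm{\Xi'(0)^{-1}}$ and $\Gamma\geq2\norm{Q_{FF}^{-1}}$.

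On $\B_{\Gamma\kappa}(0)$, we have $\norm{\mathrm{Id}-\Xi'(0)^{-1}\Xi'(x)}\leq\frac12$. This gives injectivity and the bound on $\Xi'(x)^{-1}$. For $\norm\zeta\leq\kappa$, the map $x\mapsto x-\Xi'(0)^{-1}(\Xi(x)-\zeta)$ is a contraction of this ball into itself. Assertions~(a) and~(b) follow. Finally, $\norm{\nabla^2\Phi(\zeta)-Q}\leq\Gamma\kappa\leq\Gamma^{-1}$ yields~(c).
\end{proof}

Let $K_J:=\{\xi\in\R^J\mid\xi_{J\cap A}\geq0\}$. For $\xi\in K_J$ with $\norm\xi\leq\kappa$, set
\[
K(\xi):=\{\zeta\in K\mid\zeta_{A_+}=0,\ \zeta_J=\xi\},\qquad
\psi(\xi):=\min\{\Phi(\zeta)\mid\zeta\in K(\xi)\cap\B_\kappa(0)\}.
\]
Only the coordinates in $F$ vary here. The problem is thus strongly convex and has a unique solution $z(\xi)$. Let $\hat\xi\in K(\xi)$ be the extension of $\xi$ by zeros. Strong convexity, the variational inequality at $z(\xi)$, and \eqref{eq:flat} give
\begin{equation}\label{eq:valley}
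\norm{z(\xi)-\hat\xi}\leq\Gamma\norm{\nabla_F\Phi(\hat\xi)}\leq\Gamma^2\norm\xi.
\end{equation}
For $0<\rho\leq1$ and $0<t\leq\kappa/k$, define
\[
\Sigma_\rho:=
\begin{cases}
\{\sigma\in K_J\mid\norm\sigma_\infty=1\}&u=0,\\
\{\sigma\in K_J\mid\sigma_1=1,\ |\sigma_i|\leq\rho\ (i\neq1)\}&u\neq0,
\end{cases}
\qquad m(\rho,t):=\min_{\sigma\in\Sigma_\rho}\psi(t\sigma).
\]
The minimum exists because it is a minimum of $\Phi$ over a nonempty compact set.

\begin{lemma}\label{lem:reduction}
The point $0$ is a local minimizer of $\varphi$ in direction $u$ if and only if there is $\rho\in(0,1]$ such that $m(\rho,t)\geq0$ for all small $t>0$. The same equivalence holds for strict local minimality and $m(\rho,t)>0$.
\end{lemma}
\begin{proof}
For the implication $[\Longrightarrow]$, let $\Phi$ be nonnegative, or positive, on $K\cap V_{\rho_0}$. It suffices to show $z(t\sigma)\in V_{\rho_0}$ for all $\sigma\in\Sigma_\rho$ if $\rho$ and $t$ are small. For $u=0$, this follows from \eqref{eq:valley} and $z(t\sigma)\neq0$. For $u\neq0$ and $\xi=t\sigma$, we have $\hat\xi=te_1+O(\rho t)$, so \eqref{eq:flat} gives $\nabla_F\Phi(\hat\xi)=O(\rho t+t^2)$. Now \eqref{eq:valley} yields $z(t\sigma)=t(e_1+O(\rho+t))$ uniformly in $\sigma$, as required.

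For the implication $[\Longleftarrow]$, let $m(\rho_0,t)$ be nonnegative, or positive, for $0<t\leq t_0$. Each $i\in A_+\setminus E$ satisfies $\lambda_i>0$, or $\lambda_i=0$ and $\mu_i>0$. In the latter case, $u\neq0$, and $\partial_i\Phi(\zeta)=\zeta_1(\mu_i+O(\rho))$ holds on $V_\rho$. Hence, we can choose $\rho\leq\min\{\rho_0,t_0\}$ such that $V_\rho\subset\B_\kappa(0)$ and $\partial_i\Phi>0$ on $V_\rho$ for all these $i$.

Pick $\zeta\in K\cap V_\rho$, and obtain $\zeta'$ by setting its coordinates in $A_+$ to zero. The segment from $\zeta'$ to $\zeta$ lies in $V_\rho$, except possibly for $\zeta'$. Thus,
\[
\Phi(\zeta)\geq\Phi(\zeta')\geq\psi(\zeta_J),
\]
with equality throughout only if $\zeta=z(\zeta_J)$. If $\zeta_J=0$, then $z(0)=0\neq\zeta$ gives $\Phi(\zeta)>0$. Otherwise, $\zeta_J\in t\Sigma_{\rho_0}$ for some $t\in(0,t_0]$, and $\Phi(\zeta)\geq m(\rho_0,t)$.
\end{proof}

Next, we replace the limit processes by one explicit choice of $\rho$ and $t$.

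\begin{theorem}\label{thm:test}
One can compute in polynomial time a power of two $D$ such that, with $\rho:=2^{-D}$, $t:=2^{-D^2}$, and $\eta:=2^{-D^3}$, we have $kt\leq\Gamma^{-9}$ and one of the following cases occurs.
\begin{enumerate}
\item $m(\rho,t)>\eta$, and $0$ is a strict local minimizer of $\varphi$ in direction $u$.
\item $m(\rho,t)=0$, and $0$ is a local minimizer of $\varphi$ in direction $u$, but not a strict one.
\item $m(\rho,t)<-\eta$, and $0$ is not a local minimizer of $\varphi$ in direction $u$.
\end{enumerate}
\end{theorem}
\begin{proof}
Regard $(\rho,t,\eta)$ as free variables first. By Lemma~\ref{lem:constants}\,(a), $m(\rho,t)<\gamma$ holds if and only if there are $x$ and $\sigma\in\Sigma_\rho$ with
\[
\norm x\leq\Gamma\kappa,\qquad\Xi(x)\in K(t\sigma)\cap\B_\kappa(0),\qquad f(x)<\gamma,
\]
and likewise for ``$\leq$''. Thus, the statements $m<0$, $m\leq0$, $m<-\eta$, and $m\leq\eta$ are existential formulas of polynomial length. Apply Lemma~\ref{lem:scales} to all four, and enlarge $D$ so that $k2^{-D^2}\leq\Gamma^{-9}$. Then $m$ has constant sign on the $D$-separated points. If this sign is nonzero, then $|m|>\eta$ holds at one such point, as $\eta$ may be decreased, and hence at all of them.

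The value $m(\rho,t)$ does not decrease when $\rho$ decreases. If a condition of Lemma~\ref{lem:reduction} holds, the respective inequality is thus valid at some $D$-separated point. Conversely, if it is valid at all of them, it holds for $\rho=2^{-D}$ and all $t\in(0,\rho^D]$. The claim follows from Lemma~\ref{lem:reduction}.
\end{proof}

The following example shows why expanding $\psi$ order by order is too slow.

\begin{example}\label{ex:order}
For $n\geq2$, let $f(x):=\sum_{i<n}(x_{i+1}-x_i^2)^2\pm x_n^3$, $\Omega:=\R^n$, and $u:=e_1$. This instance is regular of corank one. Fix $x_1=t$, and put $T:=t^{2^{n-1}}$ and $g_i:=x_{i+1}-x_i^2$. Then $x_n=T+O(\norm g)$, and minimizing over $g$ gives $\psi(t)=\pm T^3+O(T^4)$. The first nonzero derivative of $\psi$ at $0$ has order $3\cdot2^{n-1}$.
\end{example}

\subsection{Evaluation by Newton's method}

Given $\xi\in K_J$, we start from $x^0:=0$ and iterate as follows. Put $\zeta^j:=\Xi(x^j)$, and let $q_j$ be the second-order Taylor polynomial of $\Phi$ at $\zeta^j$. Compute
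\begin{equation}\label{eq:newton}
\tilde\zeta^j:=\operatorname*{argmin}_{\zeta\in K(\xi)}q_j(\zeta),\qquad
x^{j+1}:=x^j+\Xi'(x^j)^{-1}(\tilde\zeta^j-\zeta^j).
\end{equation}

\begin{lemma}\label{lem:newton}
If $\norm\xi\leq\Gamma^{-9}$, the iteration is well defined, and $|f(x^j)-\psi(\xi)|\leq2^{-2^j}$ holds for all $j$. Each iteration takes polynomially many arithmetic steps.
\end{lemma}
\begin{proof}
Put $z:=z(\xi)$ and $\delta_j:=\norm{\zeta^j-z}$. By \eqref{eq:valley}, we have $\delta_0=\norm z\leq2\Gamma^{-7}\leq\kappa/6$. The ball constraint is thus inactive at $z$.

Assume that $\norm{x^j}\leq\Gamma\kappa$ and $\delta_j\leq\delta_0$. Then $\norm{\zeta^j}\leq2\delta_0$, $x^j=X(\zeta^j)$, and $\norm{x^j}\leq2\Gamma\delta_0$. Lemma~\ref{lem:constants} and the variational inequalities at $\tilde\zeta^j$ and $z$ give
\begin{align*}
\Gamma^{-1}\norm{\tilde\zeta^j-z}^2
&\leq\ip{\nabla q_j(\tilde\zeta^j)-\nabla q_j(z)}{\tilde\zeta^j-z}\\
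&\leq\ip{\nabla\Phi(z)-\nabla q_j(z)}{\tilde\zeta^j-z}
\leq\tfrac12\Gamma\delta_j^2\norm{\tilde\zeta^j-z}.
\end{align*}
Hence, $\norm{\tilde\zeta^j-z}\leq\frac12\Gamma^2\delta_j^2\leq\delta_j$. This yields $\norm{x^{j+1}-x^j}\leq2\Gamma\delta_j$ and $\norm{x^{j+1}}\leq4\Gamma\delta_0\leq\Gamma\kappa$. Taylor's formula for $\Xi$ shows $\norm{\zeta^{j+1}-\tilde\zeta^j}\leq2\Gamma^3\delta_j^2$, so
\[
\delta_{j+1}\leq3\Gamma^3\delta_j^2\leq\delta_j.
\]
By induction, $3\Gamma^3\delta_j\leq2^{-2^j}$ holds for all $j$, and $|f(x^j)-\psi(\xi)|\leq\Gamma\delta_j$ gives the error bound.

The iteration never evaluates $X$. Indeed, with $G:=\Xi'(x^j)^{-1}$ and $y:=G^\top\nabla f(x^j)$, we have
\[
\nabla\Phi(\zeta^j)=y,\qquad
\nabla^2\Phi(\zeta^j)=G^\top\Bigl(\nabla^2f(x^j)-\sum_{i=1}^ny_i\nabla^2\Xi_i(x^j)\Bigr)G.
\]
By Lemma~\ref{lem:constants}\,(c), the subproblem in \eqref{eq:newton} is covered by Lemma~\ref{lem:qp}.
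\end{proof}

\begin{proposition}\label{prop:upper}
For regular instances of corank $k\geq1$, deciding local minimality in direction $u$ belongs to $\U_{k-1}$. The same holds for strict local minimality.
\end{proposition}
\begin{proof}
Compute $\rho$, $t$, and $\eta$ as in Theorem~\ref{thm:test}. The set $\Sigma_\rho$ is a union of at most $2k$ boxes. In each of them, one coordinate is fixed and the other $k-1$ range over intervals. Given $s\in\R^{k-1}$, we obtain one point $\sigma$ of each box by projecting the entries of $s$ onto these intervals. Every point of $\Sigma_\rho$ arises in this way.

For each of these points, $3\log_2D+1$ iterations of \eqref{eq:newton} give $\psi(t\sigma)$ up to an error of $\eta/4$. Accept if all computed values are at least $-\eta/2$. By Theorem~\ref{thm:test}, all $s$ are accepted exactly in cases~(a) and~(b). With the threshold $\eta/2$, all $s$ are accepted exactly in case~(a).
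\end{proof}

For $k=1$ and $u\neq0$, we have $\Sigma_\rho=\{1\}$, and the test consists of a single run of \eqref{eq:newton}.

\section{Completeness and the role of regularity}\label{sec:complete}

To prove hardness, we turn an arbitrary computation into the sign of one polynomial given by a circuit. We then place this polynomial on the kernel of the Hessian of a quartic.

\subsection{Elimination of comparisons}

We first recall a short rational approximation of the sign function. A rational function is said to have a \emph{positive program} of size $N$ if it is computed from its arguments and $1$ by $N$ arithmetic operations in which every divisor is positive for all real arguments.

\begin{lemma}\label{lem:sign}
For an integer $\ell\geq1$, put $\alpha:=2^{-2^\ell}$. One can construct a positive program of size $O(\ell)$ for an odd function $S\colon\R\to[-1,1]$ such that $\sgn S(w)=\sgn w$ for all $w$, and $|S(w)-\sgn w|\leq\alpha$ whenever $\alpha\leq|w|\leq1$.
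\end{lemma}
\begin{proof}
For $0<a\leq1$, the function $T_a(w):=2aw/(a^2+w^2)$ is odd, preserves signs, and takes values in $[-1,1]$. Its minimum on $[a^2,1]$ is attained at the endpoints and equals $2a/(1+a^2)\geq a$. Applying $T_a$ successively with $a=2^{-2^{\ell-1}},\dots,2^{-2},2^{-1}$ thus maps $[\alpha,1]$ into $[\frac12,1]$. Due to $0\leq1-T_1(w)\leq(1-w)^2$, a further $\ell$ applications of $T_1$ map this interval into $[1-\alpha,1]$.
\end{proof}

For $r=0$, the next proposition replaces a computation with a $\PosSLP$ oracle by a single instance of $\PosSLP$. Such a step also appears in \cite[Section~4.3]{RMDP2026}. For $r\geq1$, there is the additional difficulty that the algorithm may reject only at isolated points, detected by exact tests for zero.

\begin{proposition}\label{prop:normal}
Let $\mathcal L\in\U_r$. From $\omega$, one can compute in polynomial time a circuit for a polynomial $P$ in $r$ variables that is positive on $\R^r$ if $\omega\in\mathcal L$ and takes a negative value otherwise.
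\end{proposition}
\begin{proof}
Take the circuit from \ref{F2}, and append a sign gate to its output. Replace the values of its sign gates, in order, by new variables $b_1,\dots,b_h$. The argument of the $j$th sign gate is then a polynomial $P_j(s,b)$, given by a circuit, that does not depend on $b_j,\dots,b_h$. We have $\omega\notin\mathcal L$ if and only if the system
\begin{equation}\label{eq:reject}
b_j=\sgn P_j(s,b)\quad(j=1,\dots,h),\qquad b_h=-1
\end{equation}
is solvable. Define
\[
W(s,b):=(b_h+1)^2+\sum_{j=1}^h(1-b_j^2)^2\bigl(b_j^2+P_j(s,b)^2\bigr).
\]
This polynomial vanishes at all solutions of \eqref{eq:reject}.

\emph{Step 1: tolerances.} Consider the following existential formulas in $\varepsilon,\delta>0$.
\begin{enumerate}[label=(\roman*)]
\item System \eqref{eq:reject} has a solution with $\norm s_\infty\leq1/\varepsilon$ such that $4\varepsilon\leq|P_j(s,b)|\leq1/\varepsilon$ whenever $b_j\neq0$.
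\item We have $W(s,b)\leq\delta$ at some point of the compact set
\[
C_\varepsilon:=\bigl\{(s,b)\bigm|\norm s_\infty\leq1/\varepsilon,\ \norm b_\infty\leq1,\ \forall j\colon|b_j|\leq\tfrac12\text{ or }b_jP_j(s,b)\geq\varepsilon\bigr\}.
\]
\end{enumerate}
If $\omega\notin\mathcal L$, then (i) holds for all small $\varepsilon$. A zero of $W$ in $C_\varepsilon$ solves \eqref{eq:reject}. If $\omega\in\mathcal L$, compactness thus shows that, for each $\varepsilon$, (ii) fails for all small $\delta$. By Lemma~\ref{lem:scales}, we can compute $D$ such that both conclusions hold for $\varepsilon:=2^{-D}$ and $\delta:=2^{-D^2}$. We fix these values.

Let $N$ be the size of a circuit computing $W$ and all $P_j$. For inputs of modulus at most $1/\varepsilon$, its $i$th gate has modulus at most $\varepsilon^{-2^i}$. By induction on the gates, $\Lambda:=\varepsilon^{-2^{N+1}}$ is a Lipschitz constant of all gates on this cube with respect to $\norm\cdot_\infty$. Choose a polynomially bounded $\ell$ such that $\alpha:=2^{-2^\ell}$ satisfies $\alpha\leq\varepsilon^2/2$ and $\Lambda\alpha<\delta$.

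\emph{Step 2: simulation.} With $S$ from Lemma~\ref{lem:sign}, set
\[
\beta(w):=\tfrac12S\bigl(\tfrac\varepsilon2(w-2\varepsilon)\bigr)+\tfrac12S\bigl(\tfrac\varepsilon2(w+2\varepsilon)\bigr).
\]
Then $|\beta|\leq1$, and the properties of $S$ give
\begin{align}
|\beta(w)|>\tfrac12\quad&\Longrightarrow\quad\beta(w)w\geq\varepsilon,\label{eq:b1}\\
|w|\leq\varepsilon\quad&\Longrightarrow\quad|\beta(w)|\leq\alpha,\label{eq:b2}\\
3\varepsilon\leq|w|\leq1/\varepsilon+\varepsilon\quad&\Longrightarrow\quad|\beta(w)-\sgn w|\leq\alpha.\label{eq:b3}
\end{align}
For \eqref{eq:b1}, note that both summands of $\beta(w)$ must have the same sign, which forces $|w|>2\varepsilon$. Define $\tilde b(s)$ recursively by $\tilde b_j(s):=\beta(P_j(s,\tilde b(s)))$.

Let $\omega\in\mathcal L$ and $\norm s_\infty\leq1/\varepsilon$. By \eqref{eq:b1}, we have $(s,\tilde b(s))\in C_\varepsilon$. As (ii) fails, $W(s,\tilde b(s))>\delta$.

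Let $\omega\notin\mathcal L$, and take $(s,b)$ as in (i). If $|\tilde b_i(s)-b_i|\leq\alpha$ for all $i<j$, then $|P_j(s,\tilde b(s))-P_j(s,b)|\leq\Lambda\alpha\leq\varepsilon$. Now \eqref{eq:b2} or \eqref{eq:b3} gives $|\tilde b_j(s)-b_j|\leq\alpha$. By induction, this holds for all $j$, so $W(s,\tilde b(s))\leq\Lambda\alpha<\delta$.

\emph{Step 3: removal of divisions.} The substitution $s_i:=2s_i'/(\varepsilon(1+s_i'^2))$ maps $\R^r$ onto the cube $\norm s_\infty\leq1/\varepsilon$. As a function of $s'$, the expression $W(s,\tilde b(s))-\delta$ has a positive program of polynomial size. Represent each intermediate result by a numerator and a denominator, using the usual rules for fractions. All denominators remain positive everywhere because all divisors are. The final numerator is the desired polynomial $P$.
\end{proof}

\subsection{From circuits to quartic polynomials}

\begin{lemma}\label{lem:quartic}
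From a circuit for a polynomial $P$ in $r$ variables, one can compute in polynomial time a quartic polynomial $f$, with integer coefficients of polynomially bounded modulus, that has the following properties.
\begin{enumerate}
\item We have $f(0)=0$ and $\nabla f(0)=0$. The Hessian $\nabla^2f(0)$ is positive semidefinite, and its kernel has dimension $r+1$ and contains $e_1$.
\item If $P\geq0$ on $\R^r$, then $0$ is a strict local minimizer of $f$.
\item Otherwise, $0$ is not a local minimizer of $f$ in direction $e_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the circuit have $N$ gates, and introduce $t\in\R$ and $x\in\R^r$. Represent the $i$th input as the fraction $x_i/t^2$ and the constant $1$ as $t^2/t^2$, and propagate numerators and denominators without cancellation. The final numerator $R$ satisfies
\[
R(t,x)=t^{2e}P(x/t^2)\qquad(t\neq0)
\]
for some $e\leq2^N$. Put $Z(t,x):=(t^4+\norm x^2)^{2^N}$. We obtain a circuit of size $O(N+r)$ that computes $Z$ and $R+Z$ from $(t,x)$. It uses no constants, and it uses $t$ only in the gate $t\cdot t$.

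Introduce a variable $y_j$ for each gate. Let $g_j(t,x,y)$ be $y_j$ minus the sum, difference, or product of the two variables that represent its operands. If the gates with indices $a$ and $b$ compute $Z$ and $R+Z$, respectively, we define
\[
f(t,x,y):=\norm{g(t,x,y)}^2+y_a^2y_b.
\]
The map $(t,x,y)\mapsto(t,x,g)$ is triangular, fixes $0$, and has a polynomial inverse. As $t$ enters only through $t^2$, assertion~(a) follows. Moreover, there is $C>0$ such that, near $0$,
\[
|y_a-Z|\leq C\norm g,\qquad|y_b-R-Z|\leq C\norm g.
\]

If $P\geq0$, then $R\geq0$ everywhere by continuity, and
\[
f\geq\norm g^2+y_a^2(Z-C\norm g).
\]
Consider a nonzero point close to $0$. If $g=0$, then $(t,x)\neq0$ and $f\geq Z^3>0$. If $g\neq0$ and $Z\geq C\norm g$, then $f\geq\norm g^2>0$. If $Z<C\norm g$, then $|y_a|\leq2C\norm g$ and $f\geq\norm g^2-4C^3\norm g^3>0$. This proves~(b).

If $P(s)<0$, consider the curve given by $x=t^2s$ and $g=0$. Along it, we have $(x,y)=O(t^2)$, so it leaves $0$ in direction $e_1$. Furthermore, $Z=O(t^{4\cdot2^N})=o(t^{2e})$. Hence, $f=Z^2(t^{2e}P(s)+Z)<0$ for all small $t>0$, which proves~(c).
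\end{proof}

\subsection{The classification}

\begin{theorem}\label{thm:main}
Fix $d\geq4$ and $k\geq1$. For regular instances of corank $k$, deciding whether $\bar x$ is a local minimizer of $\varphi$ in direction $u$ is $\U_{k-1}$-complete. The same holds for strict local minimality. Hardness persists for unconstrained quartic polynomials with integer coefficients of polynomially bounded modulus, both for $u=0$ and for $u=e_1$.
\end{theorem}
\begin{proof}
Membership is Proposition~\ref{prop:upper}. Given $\mathcal L\in\U_{k-1}$ and $\omega$, apply Proposition~\ref{prop:normal} and then Lemma~\ref{lem:quartic}. The resulting instance is regular of corank $k$ for both choices of $u$. If $\omega\in\mathcal L$, then $0$ is a strict local minimizer, and hence a strict one in direction $e_1$. Otherwise, it is not a local minimizer in direction $e_1$, and hence not a local minimizer.
\end{proof}

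\begin{corollary}\label{cor:dichotomy}
Consider any of the problems from Theorem~\ref{thm:main}.
\begin{enumerate}
\item For $k=1$, it is decidable with polynomially many arithmetic steps. It reduces to $\PosSLP$, and $\PosSLP$ reduces to it.
\item For $k\geq2$, it is strongly $\coNP$-hard.
\end{enumerate}
\end{corollary}
\begin{proof}
Assertion~(a) follows from \ref{F1}, Theorem~\ref{thm:main}, and Proposition~\ref{prop:normal} with $r=0$. For~(b), note that $\coNP\subset\U_1$. Indeed, an arithmetic algorithm can read polynomially many binary digits of $s\in[0,1)$ by doubling and comparing, and it can use them as a candidate witness.
\end{proof}

Unless $\mathsf{NP}=\coNP$, there is thus no necessary and sufficient optimality condition for corank two whose validity can always be certified by data of polynomial length that are checked in polynomial time. This applies to finite lists of directions and multipliers, whichever generalized derivatives they refer to.

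The case of corank one also applies to systems of equations.

\begin{corollary}\label{cor:isolated}
Let $G\colon\R^n\to\R^p$ be a polynomial map of fixed degree with rational coefficients, and let $\bar x$ be a rational zero with $\dim\ker G'(\bar x)=1$. Whether $\bar x$ is an isolated real zero of $G$ can be decided with polynomially many arithmetic steps.
\end{corollary}
\begin{proof}
The zero is isolated exactly if it is a strict local minimizer of $\norm G^2$. The Hessian $2G'(\bar x)^\top G'(\bar x)$ is positive semidefinite of corank one.
\end{proof}

Applied to the edge-length equations, this decides rigidity of pinned frameworks with rational coordinates and a one-dimensional space of first-order flexes. In the arithmetic model, it supplies the procedure found missing after \cite[Theorem~2.21]{GHT2025}.

\subsection{Dropping the regularity assumptions}

A small set of doubtful directions does not by itself make the problem easy. In the first example, linear independence fails by one dimension.

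\begin{example}
For a symmetric rational matrix $M\in\R^{n\times n}$, let
\[
\varphi(t,z):=\max\Bigl\{\ip{Mz}z,\ -z_1,\dots,-z_n,\ \sum_{i=1}^nz_i-t^2,\ -t\Bigr\}.
\]
The critical cone $\{u\mid\mathrm d\varphi(0)(u)\leq0\}$ is the single ray spanned by $e_1$. In the reformulation from Remark~\ref{rem:scope}\,(c), the $n+2$ gradients that are active in this direction have rank $n+1$. If $M$ is copositive, then $\varphi\geq0$ everywhere. Otherwise, there is $z$ with positive entries, $\sum_iz_i<1$, and $\ip{Mz}z<0$, so $\varphi(t,t^2z)<0$ for all $t>0$. Local minimality in direction $e_1$ is thus equivalent to copositivity of $M$, which is $\coNP$-hard \cite{MK1987}.
\end{example}

In the second example, the constraints are simple bounds, but $H$ is merely copositive.

\begin{example}
Given $B\in\{0,1\}^{p\times n}$, it is $\mathsf{NP}$-complete to decide whether $By=\mathbf 1$ has a solution in $\{0,1\}^n$, where $\mathbf 1$ is the all-ones vector. This is the exact cover problem \cite{Karp1972}. Put $\gamma:=1/(2n+1)$ and
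\[
G(t,y,z):=\sum_{i=1}^n\bigl((y_i+z_i-t^2)^2+y_iz_i\bigr)+\norm{By-t^2\mathbf 1}^2.
\]
We minimize $f:=\gamma^{-2}G-t^4$ subject to $y,z\geq0$. We have $\nabla f(0)=0$, and the Hessian form at $0$ is positive in all feasible directions that are not multiples of $e_1$.

A binary solution $y$ gives $f(t,t^2y,t^2(\mathbf 1-y))=-t^4$. Conversely, if $f$ is negative at a feasible point, then rescaling gives $y,z\geq0$ with $G(1,y,z)<\gamma^2$. Each $y_i$ is then within $2\gamma$ of $\{0,1\}$. The rounded vector $\hat y$ satisfies $\norm{B\hat y-\mathbf 1}_\infty<(2n+1)\gamma=1$ and is thus a solution. Hence, deciding local minimality in direction $e_1$ is $\coNP$-hard.
\end{example}

\section{Conclusions}\label{sec:conclusions}

For regular polynomial programs, the corank determines the complexity of the directions that first- and second-order conditions leave undecided. At corank one, a Newton method closes the gap between necessary and sufficient conditions with polynomially many arithmetic operations. From corank two on, even a single direction is $\coNP$-hard.

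The test handles numbers with exponentially many bits and is not meant as a floating-point method. Neither do we claim that the classes $\U_r$ are distinct; see \cite{BJ2024} for conditional evidence that $\PosSLP$ is itself hard in the bit model. Theorem~\ref{thm:main} shows that corank three is no harder than corank two exactly if $\U_1=\U_2$, which we leave open. It would also be of interest to extend the test to nonpolyhedral constraints, such as semidefinite ones, where a substitute for Lemma~\ref{lem:qp} is needed.

\begin{thebibliography}{99}
\small

\bibitem{AZ2022} A.~A. Ahmadi and J.~Zhang. Complexity aspects of local minima and related notions. \emph{Adv. Math.} 397 (2022), 108119.

\bibitem{ABKM2009} E.~Allender, P.~B\"urgisser, J.~Kjeldgaard-Pedersen, and P.~B. Miltersen. On the complexity of numerical analysis. \emph{SIAM J. Comput.} 38 (2009), 1987--2006.

\bibitem{BM2026} T.~Baake and P.~Mehlitz. On directional local minimality and directional optimality conditions in nonsmooth optimization. Preprint, arXiv, July 2026.

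\bibitem{BPR2006} S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. 2nd ed., Springer, 2006.

\bibitem{BGYZZ2023} M.~Benko, H.~Gfrerer, J.~J. Ye, J.~Zhang, and J.~Zhou. Second-order optimality conditions for general nonconvex optimization problems and variational analysis of disjunctive systems. \emph{SIAM J. Optim.} 33 (2023). arXiv:2203.10015.

\bibitem{BCSS1998} L.~Blum, F.~Cucker, M.~Shub, and S.~Smale. \emph{Complexity and Real Computation}. Springer, 1998.

\bibitem{BC2009} P.~B\"urgisser and F.~Cucker. Exotic quantifiers, complexity classes, and complete problems. \emph{Found. Comput. Math.} 9 (2009), 135--170.

\bibitem{BJ2024} P.~B\"urgisser and G.~Jindal. On the hardness of PosSLP. In \emph{Proc. SODA 2024}, SIAM, 2024.

\bibitem{Cushing1975} J.~M. Cushing. Extremal tests for scalar functions of several real variables at degenerate critical points. \emph{Aequationes Math.} 13 (1975), 89--96.

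\bibitem{Gfrerer2013} H.~Gfrerer. On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs. \emph{Set-Valued Var. Anal.} 21 (2013), 151--176.

\bibitem{GHT2025} S.~J. Gortler, M.~Holmes-Cerfon, and L.~Theran. Higher order rigidity and energy. Preprint, arXiv:2506.03108, 2025.

\bibitem{GS1990} F.~Granot and J.~Skorin-Kapov. Towards a strongly polynomial algorithm for strictly convex quadratic programs: an extension of Tardos' algorithm. \emph{Math. Program.} 46 (1990), 225--236.

\bibitem{Karp1972} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, Plenum, 1972, 85--103.

\bibitem{Koiran2000} P.~Koiran. Circuits versus trees in algebraic complexity. In \emph{Proc. STACS 2000}, Springer, 2000, 35--52.

\bibitem{KTK1980} M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Comput. Math. Math. Phys.} 20 (1980), 223--228.

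\bibitem{MK1987} K.~G. Murty and S.~N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. \emph{Math. Program.} 39 (1987), 117--129.

\bibitem{NF2016} Y.~Nakatsukasa and R.~W. Freund. Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations: the power of Zolotarev's functions. \emph{SIAM Rev.} 58 (2016), 461--493.

\bibitem{OYZ2025} W.~Ouyang, J.~J. Ye, and B.~Zhang. New second-order optimality conditions for directional optimality of a general set-constrained optimization problem. arXiv:2404.17696.

\bibitem{PS2007} D.~Perrucci and J.~Sabia. Real roots of univariate polynomials and straight line programs. \emph{J. Discrete Algorithms} 5 (2007), 471--478.

\bibitem{Plaisted1984} D.~A. Plaisted. New NP-hard and NP-complete polynomial and integer divisibility problems. \emph{Theoret. Comput. Sci.} 31 (1984), 125--138.

\bibitem{Robinson1980} S.~M. Robinson. Strongly regular generalized equations. \emph{Math. Oper. Res.} 5 (1980), 43--62.

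\bibitem{Tardos1986} \'E.~Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. \emph{Oper. Res.} 34 (1986), 250--256.

\bibitem{Tiwari1992} P.~Tiwari. A problem that is easier to solve on the unit-cost algebraic RAM. \emph{J. Complexity} 8 (1992), 393--397.

\bibitem{RMDP2026} \emph{The complete computational complexity of discounted robust Markov decision processes}. Preprint, arXiv:2612.22698, 2026.

\end{thebibliography}

\end{document}
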